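# Generalization of Absent Multiple Kernel Learning by a Single Induction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Absent multiple kernel learning (AMKL) classifies each sample from the channels observed for it. Its main theoretical guarantee is a margin bound of order $\sqrt{\ln m/n}$ for $m$ kernels and $n$ samples, due to Liu et al. The established proofs of such bounds use a surrogate loss, McDiarmid's inequality, symmetrization, the contraction lemma and an estimate of a Rademacher complexity. This paper replaces that chain by one induction on the number of samples. The induction step exchanges a single training example, scored by the margin indicator itself, for a linear term. The proof is self-contained and rests on the inequalities of Jensen, Markov and Cauchy–Schwarz. It gives the theorem of Liu et al. at full strength: two of the three terms in their bound can be deleted, and the remaining one divided by four.

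**Index Terms**—absent data learning, multiple kernel learning, margin bound, elementary proof

## 1 Introduction

Multiple kernel learning (MKL) trains a classifier together with a convex combination of $m$ base kernels, each describing one channel of the data. Liu et al. [1] extend it to samples in which some channels are missing. They support their algorithms with a generalization bound [1, Theorem 2], which is the result studied here.

The logarithmic dependence of MKL bounds on $m$ has been obtained by moment expansions [2], by strong convexity of group norms [3], and by concentration inequalities for a union of function classes [4], [5]. Each of these arguments estimates a Rademacher complexity. To turn that estimate into a statement about classification error, one still needs the general theory of [6], [7], and most of the work in a complete proof lies there.

We instead bound the exponential moment of the generalization gap directly. Our contributions are the following.

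- We prove an exchange inequality for one training example. It applies to the discontinuous margin indicators and requires neither a surrogate loss nor a ghost sample.
- We deduce a stronger form of [1, Theorem 2] by one induction and one use of Markov's inequality.
- We read off from the same induction a bound that scales with the probability that a channel is observed.

The closest proofs are those of Hussain et al. [4], on which [1] is based, and Cortes et al. [2]. Ours differs from them in three ways: (1) it never bounds the mean of the gap, so no concentration theorem is needed to pass from the mean to the tail; (2) one short lemma does the work of the surrogate loss, symmetrization and contraction together; and (3) the number of kernels enters only as the initial value $2m$ of a potential function. The rate itself is known. The contribution is the proof.

## 2 Related Work

### 2.1 The Margin Bound for AMKL

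An example is a triple $(\mathbf x,\mathbf s,y)$ drawn from an arbitrary distribution $\mathcal D$. Here $\mathbf x=(\mathbf x^{(1)},\dots,\mathbf x^{(m)})$ collects the channels, $s(p)\in\{0,1\}$ equals one when channel $p$ is observed, and $y\in\{-1,1\}$. Channel $p$ has a feature map $\phi_p$ into a real Hilbert space $\mathcal H_p$, with $\|\phi_p(\cdot)\|^2\le B$. As usual, the spaces are separable and the maps measurable. We take $B,\mu>0$.

The class $\mathcal W_{\mathbf K}$ of [1] consists of the classifiers

$$
f_{\mathbf w}(\mathbf x,\mathbf s)=\sum_{p=1}^m\gamma_p\,s(p)\,\langle\mathbf w_p,\phi_p(\mathbf x^{(p)})\rangle,
\qquad \gamma_p\ge0,\quad \sum_p\gamma_p=1,\quad \frac12\sum_p\gamma_p\|\mathbf w_p\|^2\le\mu .
\tag{1}
$$

For an i.i.d. sample of size $n$ and a margin $\rho>0$, let

$$
R(\mathbf w)=\Pr\{yf_{\mathbf w}(\mathbf x,\mathbf s)\le0\},\qquad
\hat R^\rho(\mathbf w)=\frac1n\sum_{i=1}^n\mathbf 1\{y_if_{\mathbf w}(\mathbf x_i,\mathbf s_i)\le\rho\}.
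$$

Write $s(i,p)$ for the $p$-th entry of $\mathbf s_i$. Theorem 2 of [1] states that, for $\delta>0$ and with probability at least $1-3\delta$, the learned classifier $\hat{\mathbf w}\in\mathcal W_{\mathbf K}$ satisfies

$$
R(\hat{\mathbf w})-\hat R^\rho(\hat{\mathbf w})\le
\max_p\frac{2\sqrt{2\mu B}}{n\rho}\sqrt{\sum_{i=1}^n s(i,p)}
+3\sqrt{\frac{\ln(1/\delta)}{2n}}
+\frac{16}{\rho}\sqrt{\frac{\mu B\ln((m+1)/\delta)}{n}} .
\tag{2}
$$

### 2.2 Exponential Moment Methods

Our argument borrows several ideas. Treating one example at a time and comparing two maximizers is the idea behind the contraction principle of Ledoux and Talagrand [8, Theorem 4.12]. Lemma 1 below adapts it to an unsymmetrized pair of threshold functions. Applying symmetrization and contraction to an exponential moment is also established practice [9], [10], and a bound of the form of our Theorem 1 could be assembled in that way.

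The potential $\cosh\|\cdot\|$ is taken from Pinelis [11], and Lemma 2 is a two-point Hilbert space version of his estimate. Carrying a free vector through an induction is familiar from the Burkholder method [12]. No result of these papers is assumed below.

## 3 The Exchange Argument

### 3.1 The Generalization Gap in Linear Form

Let $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_m$. We encode an example by $\mathbf z\in\mathcal H$ and a classifier by $\mathbf v\in\mathcal H$, and rescale the margin:

$$
\mathbf z^{(p)}=\frac{y\,s(p)\,\phi_p(\mathbf x^{(p)})}{\sqrt B},\qquad
\mathbf v^{(p)}=\frac{\gamma_p\mathbf w_p}{\sqrt{2\mu}},\qquad
r=\frac{\rho}{\sqrt{2\mu B}} .
$$

Then $\|\mathbf z^{(p)}\|\le s(p)\le1$. Since $\sum_p\gamma_p\|\mathbf w_p\|\le(\sum_p\gamma_p\|\mathbf w_p\|^2)^{1/2}\le\sqrt{2\mu}$, the vector $\mathbf v$ lies in

$$
\mathcal B=\Big\{\mathbf v\in\mathcal H:\ \sum_p\|\mathbf v^{(p)}\|\le1\Big\}.
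$$

Define

$$
\pi(\mathbf v)=\Pr\{\langle\mathbf v,\mathbf z\rangle>0\},\qquad
\Delta(\mathbf v,\mathbf z)=\mathbf 1\{\langle\mathbf v,\mathbf z\rangle>r\}-\pi(\mathbf v).
$$

As $yf_{\mathbf w}(\mathbf x,\mathbf s)=\sqrt{2\mu B}\,\langle\mathbf v,\mathbf z\rangle$, the gap is exactly

$$
R(\mathbf w)-\hat R^\rho(\mathbf w)=G(\mathbf v):=\frac1n\sum_{i=1}^n\Delta(\mathbf v,\mathbf z_i).
\tag{3}
$$

### 3.2 The proposed Exchange Inequality

The first lemma replaces one summand of Eq. (3) by a term that is linear in $\mathbf v$. The weights $c(\mathbf v)$ will hold the contribution of the other examples.

**Lemma 1.** *Let $t>0$ and $\lambda=tr/2$. Let $V\subset\mathcal H$ be finite and nonempty, let $c:V\to(0,\infty)$, and put $M(\mathbf u)=\max_{\mathbf v\in V}c(\mathbf v)e^{\langle\mathbf v,\mathbf u\rangle}$. Then*

$$
\mathbb E\max_{\mathbf v\in V}c(\mathbf v)\,e^{\lambda\Delta(\mathbf v,\mathbf z)}\le\mathbb E\,\frac{M(t\mathbf z)+M(-t\mathbf z)}2 .
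\tag{4}
$$

The second lemma bounds the cost of that linear term in each channel.

**Lemma 2.** *For $\mathbf a,\mathbf b$ in a real Hilbert space,*

$$
\frac{\cosh\|\mathbf a+\mathbf b\|+\cosh\|\mathbf a-\mathbf b\|}2\le\cosh\|\mathbf a\|\,\cosh\|\mathbf b\| .
\tag{5}
$$

Both lemmas are proved in the appendix. Together they show that each example multiplies our bound on the exponential moment of $n\max_{\mathbf v}G(\mathbf v)$ by at most $\cosh t$. With no examples the bound is $2m$, so with $n$ examples it is at most $2m(\cosh t)^n$.

## 4 Generalization Analysis

Markov's inequality turns this moment bound into our main result, whose proof is also in the appendix.

**Theorem 1.** *In the setting of Section 2.1, let $\rho>0$ and $0<\delta<1/2$. With probability at least $1-2\delta$, every $\mathbf w\in\mathcal W_{\mathbf K}$ satisfies*

$$
R(\mathbf w)-\hat R^\rho(\mathbf w)\le\frac4\rho\sqrt{\frac{\mu B\ln(m/\delta)}{n}} .
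\tag{6}
$$

Theorem 1 contains [1, Theorem 2]. That statement is vacuous for $\delta\ge1/3$. For $\delta<1/3$, the first two terms of Eq. (2) are nonnegative, and the third is more than four times the right-hand side of Eq. (6). Hence Eq. (6) implies Eq. (2) for every pattern of absent channels, and it holds with a higher probability.

In Eq. (2), only the first term reflects the absence of channels. Another choice of $t$ in our proof makes the whole bound reflect it.

**Corollary 1.** *Under the assumptions of Theorem 1, let $q$ be the larger of $\max_p\Pr\{s(p)=1\}$ and $\ln(m/\delta)/n$. With probability at least $1-2\delta$, every $\mathbf w\in\mathcal W_{\mathbf K}$ satisfies*

$$
R(\mathbf w)-\hat R^\rho(\mathbf w)\le\frac4\rho\sqrt{\frac{2q\,\mu B\ln(m/\delta)}{n}} .
\tag{7}
$$

In both results, the pattern $\mathbf s$ may depend arbitrarily on $\mathbf x$ and $y$.

## 5 Comparison with Existing Proofs

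Table 1 lists the steps of each proof once the results it cites are included.

**TABLE 1:** Steps in a complete proof of the margin bound.

| Task | Proofs through [1]–[5] | This paper |
|---|---|---|
| Handle the discontinuous loss | Lipschitz ramp surrogate | Lemma 1 |
| Remove the population term | Symmetrization with a ghost sample | Lemma 1 |
| Pass to linear functions | Contraction lemma | Lemma 1 |
| Bound the linear class | Multinomial moment expansion [2], strong convexity of a group norm [3], or a trace bound with further concentration [1], [4], [5] | Lemma 2 |
| Obtain high probability | McDiarmid's inequality, via Hoeffding's lemma and a martingale decomposition | Markov's inequality |

The earlier proofs pass through the examples once for McDiarmid's inequality and once for contraction, and then estimate the complexity separately. Ours passes through them once. The proof of Lemma 1 is about as long as the one-coordinate step of the contraction lemma alone.

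The longer arguments do give information that ours does not. For example, [2] and [5] give bounds in terms of empirical kernel traces, with a confidence term that is not multiplied by $\sqrt{\mu B}/\rho$. Neither feature is needed for Eq. (2).

## 6 Conclusion

We have proved the generalization bound for AMKL by a single induction built on two elementary inequalities. The resulting bound is smaller than that of [1], and it can be made to decrease with the observation rate. In future work, it would be interesting to find an exchange inequality that gives faster rates when the empirical margin error is small.

# Appendix of "Generalization of Absent Multiple Kernel Learning by a Single Induction"

## A.1 Summary

Section A.2 proves the two lemmas, and Section A.3 proves Theorem 1 and Corollary 1. Section A.4, which is independent of the rest, comments on the other theorem of [1].

## A.2 Proofs of Lemmas 1 and 2

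*Proof of Lemma 1:* Using the convexity of the exponential twice,

$$
e^{\lambda\Delta(\mathbf v,\mathbf z)}
\le\tfrac12e^{tr\mathbf 1\{\langle\mathbf v,\mathbf z\rangle>r\}}+\tfrac12e^{-tr\pi(\mathbf v)}
\le\tfrac12e^{tr\mathbf 1\{\langle\mathbf v,\mathbf z\rangle>r\}}+\tfrac12\,\mathbb E\,e^{-tr\mathbf 1\{\langle\mathbf v,\mathbf z\rangle>0\}} .
$$

Multiply by $c(\mathbf v)$, maximize the two terms separately, and take expectations. Since $\max\mathbb E\le\mathbb E\max$, the left-hand side of Eq. (4) is at most $\frac12\mathbb E\max_{\mathbf v,\mathbf v'\in V}Q$, where

$$
Q=c(\mathbf v)\,e^{tr\mathbf 1\{a>r\}}+c(\mathbf v')\,e^{-tr\mathbf 1\{a'>0\}},\qquad
a=\langle\mathbf v,\mathbf z\rangle,\quad a'=\langle\mathbf v',\mathbf z\rangle .
$$

It suffices to show that $Q\le S:=M(t\mathbf z)+M(-t\mathbf z)$ for all $\mathbf z,\mathbf v,\mathbf v'$. Evaluating both maxima in $S$ at the same vector gives

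$$
S\ge2c(\mathbf v)\cosh(ta)\qquad\text{and}\qquad S\ge2c(\mathbf v')\cosh(ta').
$$

Let $\bar c=\max\{c(\mathbf v),c(\mathbf v')\}$. There are three cases.

- If $a\le r$, then $Q\le2\bar c\le S$.
- If $a>r$ and $a'>r$, then $Q\le2\bar c\cosh(tr)\le S$.
- If $a>r\ge a'$, then $r\mathbf 1\{a'>0\}\ge a'$, so $Q\le c(\mathbf v)e^{ta}+c(\mathbf v')e^{-ta'}\le S$. ∎

*Proof of Lemma 2:* The function $\psi(x)=\cosh\sqrt x=\sum_{j\ge0}x^j/(2j)!$ is convex on $[0,\infty)$, so $\psi(x+d)+\psi(x-d)$ is nondecreasing in $d\in[0,x]$. Take $x=\|\mathbf a\|^2+\|\mathbf b\|^2$ and increase $d$ from $2|\langle\mathbf a,\mathbf b\rangle|$ to $2\|\mathbf a\|\|\mathbf b\|$. This gives

$$
\cosh\|\mathbf a+\mathbf b\|+\cosh\|\mathbf a-\mathbf b\|
\le\cosh(\|\mathbf a\|+\|\mathbf b\|)+\cosh(\|\mathbf a\|-\|\mathbf b\|)
=2\cosh\|\mathbf a\|\cosh\|\mathbf b\|. \qquad ∎
$$

## A.3 Proof of the Generalization Bound

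*Proof of Theorem 1:* Fix $t>0$ and a finite nonempty set $V\subset\mathcal B$. Put $\lambda=tr/2$ and $\kappa=\max_p\mathbb E\cosh\|t\mathbf z^{(p)}\|$. We claim that, for $0\le k\le n$ and all $\mathbf u\in\mathcal H$,

$$
F_k(\mathbf u):=\mathbb E\max_{\mathbf v\in V}\exp\Big(\langle\mathbf v,\mathbf u\rangle+\lambda\sum_{i=1}^k\Delta(\mathbf v,\mathbf z_i)\Big)
\le2\kappa^k\sum_{p=1}^m\cosh\|\mathbf u^{(p)}\| .
\tag{8}
$$

For $k=0$, this follows from $\langle\mathbf v,\mathbf u\rangle\le\max_p\|\mathbf u^{(p)}\|$ and $e^x\le2\cosh x$.

For $k\ge1$, condition on $\mathbf z_1,\dots,\mathbf z_{k-1}$ and apply Lemma 1 to $\mathbf z_k$, with $c(\mathbf v)=\exp\big(\langle\mathbf v,\mathbf u\rangle+\lambda\sum_{i<k}\Delta(\mathbf v,\mathbf z_i)\big)$. By independence, averaging over the first $k-1$ examples gives the first line below. The second line is the induction hypothesis, and the third is Lemma 2:

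$$
\begin{aligned}
F_k(\mathbf u)&\le\tfrac12\,\mathbb E\big[F_{k-1}(\mathbf u+t\mathbf z)+F_{k-1}(\mathbf u-t\mathbf z)\big]\\
&\le\kappa^{k-1}\sum_p\mathbb E\big[\cosh\|\mathbf u^{(p)}+t\mathbf z^{(p)}\|+\cosh\|\mathbf u^{(p)}-t\mathbf z^{(p)}\|\big]\\
&\le2\kappa^k\sum_p\cosh\|\mathbf u^{(p)}\| .
\end{aligned}
$$

This proves Eq. (8). At $k=n$ and $\mathbf u=\mathbf 0$, it reads $\mathbb E\exp(\lambda n\max_VG)\le2m\kappa^n$. With $L=\ln(m/\delta)$, Markov's inequality yields

$$
\Pr\{\exists\,\mathbf v\in V:\ G(\mathbf v)>\varepsilon\}\le2me^{-L}=2\delta,
\qquad\text{where }\ \varepsilon=\frac{2(L+n\ln\kappa)}{ntr}.
\tag{9}
$$

This bound does not depend on $V$, and it extends to $V=\mathcal B$ by separability. Indeed, choose $\mathbf v_1,\mathbf v_2,\dots\in\mathcal B$ such that the points $(\mathbf v_j,\pi(\mathbf v_j))$ are dense in $\{(\mathbf v,\pi(\mathbf v)):\mathbf v\in\mathcal B\}\subset\mathcal H\times\mathbb R$. The strict inequalities $\langle\mathbf v,\mathbf z_i\rangle>r$ survive small changes of $\mathbf v$, so $G(\mathbf v)>\varepsilon$ implies $G(\mathbf v_j)>\varepsilon$ for some $j$. The event in Eq. (9) for $\mathcal B$ is therefore the increasing union of the events for the finite sets $\{\mathbf v_1,\dots,\mathbf v_j\}$.

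Finally, $\kappa\le\cosh t\le e^{t^2/2}$. Choosing $t=\sqrt{2L/n}$ gives

$$
\varepsilon\le\frac{4L}{ntr}=\frac4\rho\sqrt{\frac{\mu BL}{n}} .
$$

By Eq. (3), this proves Eq. (6). ∎

*Proof of Corollary 1:* Since $\|\mathbf z^{(p)}\|\le s(p)$, we have $\kappa\le1+q(\cosh t-1)\le e^{qt^2}$ for $0<t\le1$. Take $t=\sqrt{L/(nq)}$, which is at most one by the definition of $q$. Then Eq. (9) holds for $\mathcal B$ with $\varepsilon\le4L/(ntr)$, and this last quantity is the right-hand side of Eq. (7). ∎

## A.4 Discussion on the Representer Statement

Theorem 1 of [1] is a representer statement that plays no part in the generalization bound. It writes the optimal weights as $\boldsymbol\omega_p=\sum_i\alpha_i\phi_p(\mathbf x_i^{(p)})$. The coefficients must be allowed to depend on $p$, as they do in the proof given in [1].

With that reading, an optimal solution of this form is obtained by the usual projection argument. Project each $\boldsymbol\omega_p$ of an optimal solution onto the span of $\{\phi_p(\mathbf x_i^{(p)}):s(i,p)=1\}$. No training score changes and no norm increases, so the result is still feasible and optimal in problems (19) and (28) of [1].

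Coefficients shared by all channels do not suffice. Take two fully observed scalar channels with linear kernels, the point $(2,1)$ with label $+1$, the point $(-2,-1)$ with label $-1$, and $C=1$. After the other variables are minimized out, problem (28) of [1] becomes

$$
\min_{\omega_1,\omega_2}\ \tfrac12(|\omega_1|+|\omega_2|)^2+2\max\{0,\,1-2\omega_1-\omega_2\}.
$$

For fixed $h=2\omega_1+\omega_2$, the unique minimizer is $(h/2,0)$, with value $h^2/8+2\max\{0,1-h\}$. The unique solution is therefore $(1/2,0)$, whereas shared coefficients force $\omega_1=2\omega_2$.
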